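# Finite-sample bias reduction by double-smoothing with positive weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-smoothing estimator of He and Huang (2009) averages the values that neighboring local lines take at a target point. Its known bias of order $h^4$ is an asymptotic property, obtained at interior points for a smooth design density. We show that the reduction can be achieved in finite samples, with averaging weights that depend on the design but remain positive. For any continuous kernel that is positive on $(-1,1)$ and zero elsewhere, and any univariate design on which the local lines exist, the conditional bias is at most $\frac{13}{30}h^4\sup|m^{(4)}|$. For the Gaussian kernel we prove more. If there are $p+1$ distinct design points on each side of the target, an explicit positive average of local fits of degree $p$ reproduces all polynomials of degree $2p+1$, and its bias equals a computable constant times $m^{(2p+2)}(\xi)$. Neither the number of points nor the degree can be improved in general. For random designs with a positive continuous density, the asymptotic variance is that of ordinary double-smoothing, and the design density disappears from the leading bias. For local lines, the orders $h^4$ and $(nh)^{-1}$ also hold at boundary points $ch$ with $c>0$ fixed.

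*Keywords:* Conditional bias; Edge effect; Local polynomial regression; Orthogonal polynomials; Polynomial reproduction; Sparse design

## 1. Introduction

Local linear regression is a standard way to estimate a regression function without a parametric model (Fan and Gijbels, 1996). Its bias is of order $h^2$, where $h$ is the bandwidth. Fits of higher degree have smaller bias but need more points in each window, and sparse windows are already troublesome for lines (Seifert and Gasser, 1996). Several methods therefore reduce bias while fitting only lines. Among them are skewing (Choi and Hall, 1998), data sharpening (Choi et al., 2000) and extrapolation over bandwidths (Cheng et al., 2018).

He and Huang (2009) proposed double-smoothing, in which the values of all nearby local lines at the target point are averaged against a second kernel. Their Theorem 1 gives an interior bias of order $h^4$ with a variance of order $(nh)^{-1}$; see also Huang and Chen (2008). Huang and Chan (2014) and Ma (2018) carried the construction to fits of higher degree, where the bias falls further. These results rest on a cancellation that occurs in the limit, when the design is locally almost uniform. On a given sample the cancellation can fail, and the double-smoothing estimator can have a bias of order $h^2$ even for a quadratic regression function.

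In this paper we show that the cancellation can be made exact without changing the local fits and without using negative averaging weights. There are two main results.

- Theorem 1 concerns local lines with a continuous kernel that is positive on $(-1,1)$ and zero elsewhere. Whenever the lines to be averaged exist, a positive reweighting of the second kernel has bias at most $\frac{13}{30}h^4\sup|m^{(4)}|$. The constant does not depend on the kernels, the sample size or the design.
- Theorem 3 concerns fits of any degree $p$ with the Gaussian kernel, or with exponential tilts of another kernel. It needs only $p+1$ distinct design points of positive weight on each side of the target. It gives explicit positive averaging weights and an exact mean value formula for the bias in terms of $m^{(2p+2)}$.

A single fit of degree $2p+1$ also reproduces polynomials of that degree. The point here is that this accuracy is already available in the convex hull of the fits of degree $p$, however irregular the design. The mean value formula is an additional property, which local cubic regression does not have in general.

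Section 2 reviews double-smoothing and related work. In Section 3 we define the new weights, state their finite-sample and asymptotic properties, and show that the conditions are sharp. Boundary points are treated in Section 4, and Section 5 contains a discussion. Proofs are given in the Appendix.

## 2. Local polynomial regression and double-smoothing

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from
$$Y=m(X)+\sigma(X)\varepsilon,$$
where $X$ is real and $\varepsilon$ is independent of $X$, with mean 0 and variance 1. Bias and variance are always conditional on $X_1,\dots,X_n$. In the finite-sample statements the $X_i$ are arbitrary numbers, and ties are allowed. In the asymptotic statements they are independent with density $f$.

Fix a target point $t$ and put $U_i=(X_i-t)/h$. Let $\mathcal P_p$ denote the polynomials of degree at most $p$. The local polynomial centered at $t+hs$ is the $Q\in\mathcal P_p$ that minimizes
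$$\sum_{i=1}^n\{Y_i-Q(U_i)\}^2K(U_i-s).\tag{1}$$
Its value at the target is $\hat m_s(t)=Q(0)=\sum_iW_i(s)Y_i$. For a function $y$, write
$$e_s(y)=\sum_iW_i(s)y(U_i)-y(0).$$
The bias of $\hat m_s(t)$ is $e_s(y)$ with $y(u)=m(t+hu)$. A probability density $w$ defines the double-smoothing estimator
$$\hat m_w(t)=\int\hat m_s(t)\,w(s)\,ds.\tag{2}$$

The estimator of He and Huang (2009) has $p=1$ and $w=L$, a fixed kernel. Put $\mu_j(K)=\int u^jK(u)\,du$, $K_1(u)=uK(u)$, $L_1(u)=uL(u)$, and
$$K^*=K*L-K_1*L_1/\mu_2(K).$$
For symmetric $L=K$, an interior $t$, and $f$ twice continuously differentiable, the leading terms of the bias and variance are (Huang and Chen, 2008, Theorem 3)
$$h^4\,\frac{\mu_2(K)^2-\mu_4(K)}{4}\Big\{m^{(4)}+2m'''\frac{f'}{f}+m''\frac{f''}{f}\Big\}(t)
\quad\text{and}\quad
\frac{\sigma^2(t)}{nhf(t)}\int (K^*)^2 .\tag{3}$$

Two earlier ideas are related to our choice of $w$. The first is to adjust positive weights so that they satisfy moment equations. This is familiar from survey calibration (Deville and Särndal, 1992), and Hall and Presnell (1999) and Hall et al. (1999) used it to make the Nadaraya–Watson estimator reproduce lines. In our setting the question is whether such equations have a positive solution.

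The second comes from weighted essentially non-oscillatory interpolation. There, a central interpolating polynomial is written as a convex combination of interpolants of lower degree (Carlini et al., 2005; Liu et al., 2009). Theorem 3 may be viewed as a least squares counterpart of that fact.

## 3. Double-smoothing with design-dependent weights

### 3.1. Local lines

Let $p=1$. We use the following conditions.

**(K)** $K$ and $L$ are probability densities that are positive on $(-1,1)$ and zero elsewhere, and $K$ is continuous on $\mathbb R$.

**(D)** For every $x\in[t-h,t+h]$, the interval $(x-h,x+h)$ contains at least two distinct design points.

Condition (K) covers the Epanechnikov, biweight, triangular and tricube kernels. Condition (D) says exactly that the local lines $\hat m_s$, $|s|\le1$, are well defined.

Let $z(s)=(e_s(u^2),e_s(u^3))^T$. This vector is computed by applying the local linear fit to the artificial responses $U_i^2$ and $U_i^3$. We take
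$$w(s)=\frac{L(s)\exp\{\alpha^Tz(s)\}}{\int L(v)\exp\{\alpha^Tz(v)\}\,dv},
\qquad\text{where }\alpha\in\mathbb R^2\text{ solves }\int z(s)w(s)\,ds=0.\tag{4}$$
Equivalently, $\alpha$ minimizes the denominator, which is a convex function of two variables. The weights do not involve the responses.

**Theorem 1.** *Assume (K) and (D). Let $I$ be a compact interval containing $t$ and all $X_i$ with $|X_i-t|<2h$.*

*(a) Equation (4) has a unique solution $\alpha$. The resulting $\hat m_w(t)$ is unbiased for every cubic polynomial $m$.*

*(b) If $m\in C^4(I)$, then*
$$|\operatorname{bias}\{\hat m_w(t)\}|\le\frac{13}{30}\,h^4\sup_I|m^{(4)}|.\tag{5}$$
*If only $m\in C^2(I)$, then*
$$|\operatorname{bias}\{\hat m_w(t)\}|\le\frac45\,h^2\inf_{l\in\mathcal P_1}\sup_I|m''-l|.\tag{6}$$

*(c) With $D(s)=\min_v\sum_iK(U_i-s)(U_i-v)^2$,*
$$\operatorname{var}\{\hat m_w(t)\}\le\max_{|s|\le1}\operatorname{var}\{\hat m_s(t)\}\le\frac{4\|K\|_\infty\sup_I\sigma^2}{\min_{|s|\le1}D(s)}.$$

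The bias bounds require no density and no control of spacings, and the variance bound requires only that the local lines be stable. For example, suppose that every closed subinterval of $[t-2h,t+2h]$ of length $h/3$ contains at least $k$ observations. Pairing points $U_i$ in $[s-\frac12,s-\frac16]$ with points in $[s+\frac16,s+\frac12]$ gives $D(s)\ge\frac{k}{18}\min_{|u|\le1/2}K(u)$. The mean square error is then $O(h^8+1/k)$, however the remaining observations are placed.

The next result shows that the adjustment has no first-order cost in variance.

**Theorem 2.** *Assume (K), with $K$ and $L$ symmetric and $\mu_2(K)=\mu_2(L)$. Suppose that $f$ and $\sigma^2$ are continuous at $t$, $f(t)>0$, and $m$ is $C^4$ near $t$. If $h\to0$ and $nh\to\infty$, then (D) holds with probability tending to one, $\alpha\to0$ in probability, and*
$$\operatorname{bias}\{\hat m_w(t)\}=h^4\,\frac{2\mu_2(K)^2-\mu_4(K)-\mu_4(L)}{8}\,m^{(4)}(t)+o_p(h^4),$$
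$$\operatorname{var}\{\hat m_w(t)\}=\frac{\sigma^2(t)}{nhf(t)}\int (K^*)^2+o_p\{(nh)^{-1}\}.$$

For $L=K$ this is (3) with the terms in $f'$ and $f''$ removed. These derivatives need not exist.

### 3.2. Fits of any degree and an exact formula for the bias

Let $p\ge0$, and let $k_1,\dots,k_n\ge0$ be numbers that depend only on the design. In this subsection the weights $K(U_i-s)$ in (1) are replaced by
$$k_ie^{sU_i},\qquad s\in\mathbb R.\tag{7}$$
The main case is $k_i=\exp(-U_i^2/2)$. Then (7) is proportional to $\varphi(U_i-s)$, where $\varphi$ is the standard normal density, so $\hat m_s$ is the usual Gaussian-kernel fit centered at $t+hs$. The choice $k_i=K(U_i)$ gives tilted versions of any other kernel. We assume:

**(D$_p$)** At least $p+1$ distinct design points with $k_i>0$ lie strictly on each side of $t$.

Let $\pi_p(\cdot,s)$ be the monic polynomial of degree $p$ that minimizes $\sum_ik_ie^{sU_i}\pi(U_i)^2$, and let $\gamma_p(s)$ be the minimum. Both are by-products of the fit of degree $p$.

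**Theorem 3.** *Assume (D$_p$), and let $I$ be the smallest interval containing all $X_i$ with $k_i>0$.*

*(a) The function $s\mapsto\pi_p(0,s)$ has exactly $p$ real zeros. They divide the line into open intervals $J_0,\dots,J_p$, numbered from left to right.*

*(b) There are unique constants $\lambda_0,\dots,\lambda_p$ such that*
$$w(s)=\lambda_j/\gamma_p(s),\qquad s\in J_j,\tag{8}$$
*integrates to one and $\hat m_w(t)$ is unbiased for every $m\in\mathcal P_{2p+1}$. All the $\lambda_j$ are positive. In particular, $\operatorname{var}\{\hat m_w(t)\}\le\sup_s\operatorname{var}\{\hat m_s(t)\}$.*

*(c) For every $m\in C^{2p+2}(I)$ there is a $\xi\in I$ such that*
$$\operatorname{bias}\{\hat m_w(t)\}=(-1)^pB_n\,h^{2p+2}\,m^{(2p+2)}(\xi).\tag{9}$$
*The constant $B_n$ does not depend on $m$, and*
$$0<B_n=\frac{(-1)^p}{(2p+2)!}\int e_s(u^{2p+2})w(s)\,ds\le\frac{\max_{i:k_i>0}|U_i|^{2p+2}}{\{(p+1)!\}^2}.$$

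The $\lambda_j$ are found from the $p+1$ linear equations $\int w=1$ and $\int e_s(u^k)w(s)\,ds=0$, $p+2\le k\le2p+1$. The equation for $k=p+1$ holds automatically.

For $p=1$, $\gamma_1(s)$ is the weighted sum of squares of the $U_i$ about their weighted mean. The line is cut at the value of $s$ where that mean is zero, and
$$\lambda_j\propto\Big|\int_{J_j}e_s(u^3)\,\gamma_1(s)^{-1}\,ds\Big|^{-1},\qquad j=0,1.$$

Formula (9) has no remainder term. It shows that the largest absolute bias over the class $|m^{(2p+2)}|\le M$ is exactly $B_nMh^{2p+2}$. It also determines the sign of the bias whenever $m^{(2p+2)}$ has a fixed sign. If $k_i=K(U_i)$ with $K$ supported on $[-1,1]$, then $B_n\le\{(p+1)!\}^{-2}$ for all designs satisfying (D$_p$).

**Remark.** Local cubic regression has no formula of this kind in general. Take the Gaussian kernel, any $h$, and any design with $d\ge5$ distinct points $x_{(1)}<\dots<x_{(d)}$. Let $\zeta(t)$ be the second smallest zero of the quartic orthogonal polynomial for the weights $\varphi\{(X_i-t)/h\}$. It is continuous in $t$. It lies in $(x_{(2)},x_{(d-2)})$, because the zeros lie inside $(x_{(1)},x_{(d)})$ and are separated by design points. Hence $\zeta(t)=t$ for some $t$ satisfying (D$_1$). At this $t$ the local cubic estimator is unbiased for all quartics, so a formula like (9) would make it unbiased for every smooth $m$. That is impossible, since its weights are nonzero at $d-3\ge2$ or more distinct points.

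To describe the large-sample behavior, put
$$K_p^*=\sum_{k=0}^p\frac{(-1)^k}{k!}(\varphi*\varphi)^{(2k)}.$$

**Theorem 4.** *Let $k_i=\exp(-U_i^2/2)$ and let $w$ be given by (8). Suppose that $f$ is supported on $[0,1]$ and is bounded away from zero and infinity there. Suppose also that $\sigma^2$ is bounded, that $f$ and $\sigma^2$ are continuous at $t\in(0,1)$, and that $m\in C^{2p+2}[0,1]$. If $h\to0$ and $nh\to\infty$, then (D$_p$) holds with probability tending to one, and*
$$\operatorname{bias}\{\hat m_w(t)\}=\frac{(-1)^p}{(p+1)!}\,h^{2p+2}m^{(2p+2)}(t)+o_p(h^{2p+2}),$$
$$\operatorname{var}\{\hat m_w(t)\}=\frac{\sigma^2(t)}{nhf(t)}\int (K_p^*)^2+o_p\{(nh)^{-1}\}.$$
*Moreover, $\int|w-\varphi|\to0$ in probability.*

Thus (8) is a finite-sample correction of double-smoothing with $K=L=\varphi$. For $p=1$ the variance and the coefficient of $m^{(4)}$ agree with (3).

### 3.3. Sharpness

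The weights in Theorem 1 must be adjusted to the design, and the degree and the number of points in Theorem 3 are best possible.

**Theorem 5.** *(a) For any $K$ and $L$ satisfying (K), there is a $\kappa>0$ with the following property. For every $h$, some four-point design satisfying (D) gives the unadjusted local linear estimator $\hat m_L(t)$ a bias of $\kappa h^2$ when $m(x)=(x-t)^2$.*

*(b) If there are exactly $2p+2$ distinct design points, none equal to $t$, then no linear estimator of $m(t)$ is unbiased on $\mathcal P_{2p+2}$.*

*(c) For every $n\ge2p+1$ there are $n$ distinct design points, $p$ to the left of $t$ and $n-p$ to the right, and an $m\in\mathcal P_{2p+1}$, for which every well-defined least squares fit of degree $p$ with nonnegative weights has strictly positive bias at $t$. Hence no convex combination of such fits is unbiased on $\mathcal P_{2p+1}$.*

## 4. Estimation at boundary points

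He and Huang (2009) found that near the boundary their estimator is comparable to local linear regression. Theorems 1 and 3 make no reference to the support of the design, so they continue to apply there. For local lines we now show that the variance also keeps its order.

Let $f$ be supported on $[0,1]$ and let $t=ch$ with $c>0$; the right boundary is similar. We use (4) unchanged, so some centers $t+hs$ may be negative. Define
$$S^c_j(s)=\int_{-c}^\infty u^jK(u-s)\,du,\qquad
F^c_s(u)=K(u-s)\,\frac{S_2^c(s)-uS_1^c(s)}{S_0^c(s)S_2^c(s)-S_1^c(s)^2}.$$
Let $w_c$ solve (4) with $z(s)$ replaced by $z^c(s)=\int_{-c}^\infty(u^2,u^3)^TF_s^c(u)\,du$, and put $H_c(u)=\int F_s^c(u)w_c(s)\,ds$.

**Theorem 6.** *Assume (K) and fix $c>0$. Then $w_c$ exists and is unique. Suppose that $f$ and $\sigma^2$ have finite right limits at 0, that $f(0+)>0$, and that $m\in C^4[0,\delta]$ for some $\delta>0$. If $h\to0$ and $nh\to\infty$, then (D) holds at $t=ch$ with probability tending to one, and*
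$$\operatorname{bias}\{\hat m_w(ch)\}=h^4\,\frac{m^{(4)}(0)}{24}\int_{-c}^\infty u^4H_c(u)\,du+o_p(h^4),$$
$$\operatorname{var}\{\hat m_w(ch)\}=\frac{\sigma^2(0+)}{nhf(0+)}\int_{-c}^\infty H_c(u)^2\,du+o_p\{(nh)^{-1}\}.$$

The variance statement is not claimed to be uniform as $c\to0$. The value $c=0$ must be excluded: when all observations lie strictly on one side of $t$, every local line has negative bias for $(x-t)^2$, by (A.2) below.

## 5. Discussion

In one dimension, the bias reduction of double-smoothing does not require a regular design. For local lines it is available as soon as the lines exist. For Gaussian fits of degree $p$ it is available as soon as there are $p+1$ distinct points on each side of the target. In both cases the estimator is still a positive average of the original fits. Under the conditions of Theorems 2 and 4, its weights converge to those of ordinary double-smoothing.

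The results have some limits. They are conditional on the design, and the variance can be large when some of the local fits are unstable. The rates of convergence are those of a local polynomial of degree $2p+1$. The new weights must be computed at each target point, and they need not preserve the symmetry of the smoother matrix used by Huang and Chen (2008). Finally, for $p\ge2$ we do not know whether Theorem 1(a) has an analogue, with degree $2p+1$, for translates of a compactly supported kernel such as the Epanechnikov kernel.

## Appendix. Proofs

### A.1. Least squares and interpolation

We write $g[v_0,\dots,v_k]$ for a divided difference, with the usual meaning at repeated nodes. If $g\in C^k$, it equals $g^{(k)}(\xi)/k!$ for some $\xi$ in the convex hull of the nodes. The following classical identity goes back to Jacobi; see also Wu (1986).

**Lemma 1.** *Let $\nu$ be a finite, compactly supported measure with at least $k+1$ support points. Let $(V_0,\dots,V_k)$ have distribution proportional to $\prod_{i<j}(v_i-v_j)^2\prod_i\nu(dv_i)$. Then the projection of $g$ onto $\mathcal P_k$ in $L^2(\nu)$ is the expectation of the polynomial that interpolates $g$ at $V_0,\dots,V_k$.*

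*Proof.* Let $\Delta$ be the Vandermonde determinant of $v_0,\dots,v_k$, and let $\Delta_j$ be the same determinant with the column $(v_i^j)$ replaced by $(g(v_i))$. By Cramer's rule and the integral form of the Cauchy–Binet formula, the $j$th coefficient of the projection is $\int\Delta\Delta_j\,d\nu^{k+1}/\int\Delta^2\,d\nu^{k+1}$. This equals $E(\Delta_j/\Delta)$, and $\Delta_j/\Delta$ is the $j$th coefficient of the interpolant. ∎

In particular, the coefficient of $u^k$ in the projection is
$$c_k(g)=E\,g[V_0,\dots,V_k].\tag{A.1}$$
Now take $k=p$, and let $\nu$ put the weights of the fit $\hat m_s$ on the points $U_i$. The remainder formula for interpolation gives
$$e_s(y)=(-1)^pE\{V_0\cdots V_p\;y[0,V_0,\dots,V_p]\}.\tag{A.2}$$

### A.2. Proof of Theorem 1

Put $S_j=S_j(s)=\sum_iU_i^jK(U_i-s)$. By (D), $S_0S_2-S_1^2>0$ on $[-1,1]$. We have
$$W_i(s)=K(U_i-s)\frac{S_2-U_iS_1}{S_0S_2-S_1^2},\qquad
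z(s)=\frac{(S_2^2-S_1S_3,\ S_2S_3-S_1S_4)^T}{S_0S_2-S_1^2},\tag{A.3}$$
so $z=(z_1,z_2)^T$ is continuous. By (A.2), also
$$z(s)=-E\{V_0V_1\,(1,\ V_0+V_1)^T\}.\tag{A.4}$$

**(a)** We first show that the convex cone $\mathcal C$ generated by $\{z(s):|s|\le1\}$ is $\mathbb R^2$.

Let $u_-$ be the largest negative $U_i$ and $u_+$ the smallest positive one. By (D) at $s=\pm1$, both exist and lie in $(-2,2)$. Also $u_+-u_-<2$, since otherwise some window $(s-1,s+1)$ with $|s|\le1$ would lie inside $(u_-,u_+)$, contrary to (D). Put $s_L=u_+-1$ and $s_R=u_-+1$. Then $-1<s_L<s_R<1$, and for $s_L<s<s_R$ the window contains both $u_-$ and $u_+$.

The window at $s_L$ contains $u_-$ and no positive point, so $S_1(s_L)<0$. Similarly $S_1(s_R)>0$. Hence $S_1(s_0)=0$ for some $s_0\in(s_L,s_R)$. By (A.3), $z_1>0$ wherever $S_1=0$. By (A.4), $z_1(-1)<0$. So $\mathcal C$ contains vectors whose first coordinates have either sign.

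Next we show that $(0,1)^T\in\mathcal C$. There are two cases.

*Case 1: the window at $s_L$ contains two distinct negative points.* Then $z_1(s_L)<0$ by (A.4). Let $s_1$ be the first zero of $z_1$ in $(s_L,s_0)$. Since $z_1\le0$ on $[s_L,s_1]$, $S_1$ does not vanish there, and so $S_1(s_1)<0$. At $s_1$ we have $S_2^2=S_1S_3$, and therefore
$$z_2(s_1)=\frac{-S_1\,(S_2S_4-S_3^2)}{S_2\,(S_0S_2-S_1^2)}>0.$$
Here the Cauchy–Schwarz inequality $S_3^2\le S_2S_4$ is strict, because the window contains two distinct nonzero points. Thus $z(s_1)$ is a positive multiple of $(0,1)^T$.

*Case 2: $u_-$ is the only negative point in that window.* For $s$ slightly larger than $s_L$, the only nonzero points in the window are $u_-$ and $u_+$. By (A.4), $z(s)$ is then a positive multiple of $(1,u_-+u_+)^T$. Also $z(-1)$ is a positive multiple of $-(1,r)^T$, where $r$ is a weighted mean of sums of two negative points, so that $r<u_-$. The sum of these two directions is a positive multiple of $(0,1)^T$.

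Reflecting the design and the kernel gives $(0,-1)^T\in\mathcal C$. Hence $\mathcal C=\mathbb R^2$.

It follows that for every $\alpha\ne0$, $\alpha^Tz(s)>0$ on an interval of values of $s$. Therefore $\Phi(\alpha)=\int L\exp(\alpha^Tz)$ is strictly convex. By compactness of the unit circle,
$$\Phi(\alpha)\ge\int L\,(\alpha^Tz)_+\ge\delta|\alpha|$$
for some $\delta>0$. So $\Phi$ has exactly one critical point, which is the solution of (4). Each local line reproduces $\mathcal P_1$, so (4) gives unbiasedness on $\mathcal P_3$.

**(b)** Draw $s$ from $w$, and then draw $(V_0,V_1)$ as in Lemma 1. Write $E^*$ for the joint expectation, and put
$$P=V_0V_1,\qquad T=V_0^2+V_0V_1+V_1^2.$$
Since $|V_i|<2$ and $|V_0-V_1|<2$, we have $-1\le P\le4$ and $T\le\min(12,\,4+3P)$. By (4) and (A.4), $E^*P=0$. Let $y(u)=m(t+hu)$, and let $r$ be $y$ minus any cubic. By (a) and (A.2),
$$\operatorname{bias}\{\hat m_w(t)\}=-E^*\{P\;r[0,V_0,V_1]\}.$$

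On $[-1,4]$ we have $|P|\le(3P+8)/5$, so $E^*|P|\le8/5$. Together with $|r[0,V_0,V_1]|\le\frac12\sup|r''|$, this proves (6).

For (5), subtract the cubic Taylor polynomial at 0, and let $M=h^4\sup_I|m^{(4)}|$. Then $|r''(u)|\le Mu^2/2$, so both functions $Mu^4/24\pm r$ are convex. The divided difference of $u^4$ at $0,V_0,V_1$ is $T$, and hence $|r[0,V_0,V_1]|\le MT/24$. We claim that
$$|P|\,T-\tfrac{47}{5}P\le\tfrac{52}{5}.$$
If $P\ge0$, the left side is at most $4(12-\frac{47}5)=\frac{52}5$. If $P=-q$ with $0<q\le1$, it is at most $q(\frac{67}5-3q)\le\frac{52}5$. Taking expectations gives $E^*(|P|T)\le52/5$, and (5) follows.

**(c)** The first inequality is Jensen's. The second follows from (A.3) and $S_2\le4S_0$:
$$\sum_iW_i(s)^2\le\|K\|_\infty\frac{S_2}{S_0S_2-S_1^2}=\|K\|_\infty\frac{S_2}{S_0D(s)}\le\frac{4\|K\|_\infty}{D(s)}.\qquad∎$$

### A.3. Proofs of Theorems 2 and 6

We treat both theorems together. For Theorem 2, take $c=\infty$ in the notation of Section 4 and put $N=nhf(t)$. For Theorem 6, put $N=nhf(0+)$.

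Consider the measures $K(u-s)1(u>-c)\,du$ for $|s|\le1$. Each has infinite support. The measure for $s=-1$ is carried by the negative half-line, and the one for $s=1$ by the positive half-line. Thus the proof of Theorem 1(a) applies to them with $s_L=-1$ and $s_R=1$, and only Case 1 occurs. Consequently $\Phi_c(\alpha)=\int L\exp(\alpha^Tz^c)$ has a unique critical point $\alpha_c$, which is its minimizer. This defines $w_c$.

Let $\eta_n=N^{-1}\sum_i\delta_{U_i}$. For continuous $F$ on $[-2,2]$, a calculation of the mean and variance gives
$$\int_{[-2,2]}F\,d\eta_n\to\int_{-2}^2F(u)1(u>-c)\,du$$
in probability. The convergence is uniform over compact subsets of $C[-2,2]$. Hence $S_j(s)/N\to S_j^c(s)$ uniformly in $|s|\le1$. It follows that (D) holds with probability tending to one, and that $z\to z^c$ uniformly, in probability.

The convex functions $\Phi$ therefore converge locally uniformly to $\Phi_c$, and so $\alpha\to\alpha_c$ in probability. By (A.3),
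$$\hat m_w(t)=N^{-1}\sum_iH_n(U_i)Y_i,$$
where $H_n$ vanishes outside $[-2,2]$ and converges uniformly in probability to the continuous function $H_c$. This gives the variance formula of Theorem 6, including the case $c=\infty$.

For the bias, subtract from $m$ its Taylor polynomial of degree four at $t$. The remainder has second derivative $o(h^2)$ within distance $2h$ of $t$, so by (6) it contributes $o(h^4)$. By Theorem 1(a), the Taylor polynomial contributes $h^4m^{(4)}(t)\int u^4H_n\,d\eta_n/24$. This gives the bias formula.

It remains to evaluate the limits under the conditions of Theorem 2. With $\mu_j=\mu_j(K)$,
$$F_s^\infty(u)=K(u-s)\{1-s(u-s)/\mu_2\}.$$
Thus $z_1^\infty(s)=\mu_2-s^2$ and $z_2^\infty$ is odd. Since $\mu_2(L)=\mu_2$, we get $\int Lz^\infty=0$. Hence $\alpha_\infty=0$, $w_\infty=L$ and $H_\infty=K^*$. Finally,
$$\int u^4F_s^\infty(u)\,du=-3s^4+6s^2\mu_2+\mu_4-4s^2\mu_4/\mu_2,$$
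and its integral against $L$ is $3\{2\mu_2^2-\mu_4-\mu_4(L)\}$. ∎

### A.4. Proof of Theorem 3

Let $\tau=\sum_ik_i\delta_{U_i}$ and $\tau_s(du)=e^{su}\tau(du)$. The support has $d\ge2p+2$ points. For $k\le2p+1$, let $\pi_k(\cdot,s)$ be the monic orthogonal polynomial of degree $k$ for $\tau_s$. Put
$$\gamma_k=\int\pi_k^2\,d\tau_s>0,\qquad c_k(g;s)=\gamma_k^{-1}\int g\,\pi_k\,d\tau_s,\qquad a_k=\gamma_k/\gamma_{k-1}\quad(k\ge1).$$
This agrees with the notation of Section 3.2 and of (A.1). We use two standard facts (Szegő, 1975, Chapter III). The zeros of $\pi_p$ are real and simple, and the Christoffel–Darboux formula holds:
$$(u-v)\sum_{k=0}^p\frac{\pi_k(u)\pi_k(v)}{\gamma_k}=\frac{\pi_{p+1}(u)\pi_p(v)-\pi_p(u)\pi_{p+1}(v)}{\gamma_p}.\tag{A.5}$$

**Step 1: differentiation in $s$.** For $k\le2p$,
$$\frac{\partial}{\partial s}\,\frac{e^{su}\pi_k(u,s)}{\gamma_k(s)}=\frac{e^{su}\pi_{k+1}(u,s)}{\gamma_k(s)},\qquad
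\frac{\partial}{\partial s}\,c_k(g;s)=a_{k+1}(s)\,c_{k+1}(g;s).\tag{A.6}$$
These identities are a form of the Toda equations for orthogonal polynomials (cf. Moser, 1975). We include the short proof.

For $Q\in\mathcal P_k$, the integral $\int Q\,e^{su}\pi_k\gamma_k^{-1}\,d\tau$ is the coefficient of $u^k$ in $Q$, and so does not depend on $s$. Hence $e^{-su}\partial_s(e^{su}\pi_k/\gamma_k)$ is orthogonal to $\mathcal P_k$ in $L^2(\tau_s)$. It is a polynomial of degree $k+1$ with leading coefficient $1/\gamma_k$, so it equals $\pi_{k+1}/\gamma_k$. Integrating the first identity against $g\,d\tau$ gives the second.

**Step 2: proof of (a).** Put $\psi(s)=\pi_p(0,s)/\gamma_p(s)$. For $p=0$ it is positive, so let $p\ge1$.

Let $\zeta(s)$ be one of the ordered zeros of $\pi_p(\cdot,s)$. By (A.6), $\partial_s\pi_p=\pi_{p+1}$ at $u=\zeta$. Hence $d\zeta/ds=-\pi_{p+1}(\zeta)/\partial_u\pi_p(\zeta)$. Taking $v=\zeta$ in (A.5), dividing by $u-\zeta$ and letting $u\to\zeta$ gives $-\pi_{p+1}(\zeta)\,\partial_u\pi_p(\zeta)>0$. So every zero is strictly increasing in $s$.

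Lemma 1, applied with $k=p-1$ and $g=u^p$, gives $\pi_p(u,s)=E\prod_{i=0}^{p-1}(u-V_i)$. As $s\to-\infty$, the $V_i$ concentrate on the $p$ smallest support points, which are negative. As $s\to\infty$, they concentrate on the $p$ largest, which are positive. Each zero therefore crosses the origin exactly once. The crossings occur at distinct values of $s$ because the zeros are simple. This proves (a), and shows that $\psi$ has sign $(-1)^j$ on $J_j$.

**Step 3: integration over $J_j$.** Let $u_+$ be the smallest positive support point. For $s\ge0$,
$$\gamma_p(s)\ge e^{su_+}\min_\pi\int_{u>0}\pi^2\,d\tau,$$
where the minimum is over monic polynomials of degree $p$. It is positive by (D$_p$). A similar bound holds for $s\le0$, so $1/\gamma_p$ decays exponentially in both directions.

By Lemma 1, the functions $W_i(s)$, $\pi_k(0,s)$ and $c_k(g;s)$ are bounded in $s$. So is $a_{p+1}$, because $\gamma_{p+1}\le\int u^2\pi_p^2\,d\tau_s$. All integrals below therefore converge, and $\psi$ vanishes at both ends of every $J_j$.

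Write $y(u)=y(0)+ug(u)$. By (A.5) with $v=0$,
$$e_s(y)=\pi_p(0,s)\,a_{p+1}c_{p+1}(g;s)-\pi_{p+1}(0,s)\,c_p(g;s).$$
By (A.6), this can be written as
$$e_s(y)/\gamma_p(s)=\psi(s)\,\partial_sc_p(g;s)-\psi'(s)\,c_p(g;s).$$
Integration by parts now gives
$$\int_{J_j}\frac{e_s(y)}{\gamma_p(s)}\,ds=(-1)^jA_j(g),\qquad
A_j(g):=2\int_{J_j}|\psi(s)|\,a_{p+1}(s)\,c_{p+1}(g;s)\,ds.\tag{A.7}$$
For weights of the form (8) with $\int w=1$, the bias is thus
$$\Lambda(g)=\sum_{j=0}^p(-1)^j\lambda_jA_j(g).$$

**Step 4: proof of (b).** Every $A_j$ vanishes on $\mathcal P_p$. So unbiasedness on $\mathcal P_{2p+1}$ is equivalent to $\Lambda=0$ on the $p$-dimensional space
$$\mathcal G=\operatorname{span}(u^{p+1},\dots,u^{2p}).$$
For $p=0$ only the normalization remains, so let $p\ge1$.

If $g\in\mathcal G$ has exact degree $k$, then $c_k(g;\cdot)$ is a nonzero constant. By (A.6) and Rolle's theorem, $c_{p+1}(g;\cdot)$ then has at most $k-p-1\le p-1$ distinct zeros. This is the usual argument for Chebyshev systems (Karlin and Studden, 1966). On the other hand, $A_j(g)=0$ forces a zero of $c_{p+1}(g;\cdot)$ in $J_j$. Hence any $p$ of the functionals $A_0,\dots,A_p$ are linearly independent on $\mathcal G$. The vectors $\lambda$ for which $\Lambda=0$ on $\mathcal G$ therefore form a space of dimension one.

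For $1\le j\le p$, choose $g_j\in\mathcal G$ with $A_j(g_j)=1$ and $A_i(g_j)=0$ for $i\notin\{j-1,j\}$. Suppose that $A_{j-1}(g_j)\le0$. Then $c_{p+1}(g_j;\cdot)$ has a zero in the open interval spanned by $J_{j-1}$ and $J_j$. It also has a zero in each of the other $p-1$ intervals. This makes $p$ zeros, which is impossible. So $A_{j-1}(g_j)>0$.

The equation $\Lambda(g_j)=0$ reads $\lambda_j=A_{j-1}(g_j)\lambda_{j-1}$. All coordinates of a nonzero solution thus have the same strict sign. The condition $\int w=1$ selects a unique solution, and it is positive. The variance bound follows from Jensen's inequality.

**Step 5: proof of (c).** Let $g$ be any function on the support. We claim that
$$\Lambda(g)=0\quad\Longrightarrow\quad c_{2p+1}(g;s)=0\ \text{ for some }s.\tag{A.8}$$
Subtracting an element of $\mathcal G$ from $g$ changes neither $\Lambda(g)$ nor $c_{2p+1}(g;\cdot)$. We may therefore assume that $A_j(g)=0$ for $j<p$. Then $\Lambda(g)=0$ gives $A_p(g)=0$ as well, so $c_{p+1}(g;\cdot)$ has $p+1$ distinct zeros. Applying Rolle's theorem $p$ times through (A.6) proves (A.8).

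Next we find the sign of $b=\Lambda(u^{2p+1})$. Choose $g\in u^{2p+1}+\mathcal G$ with $A_j(g)=0$ for $j<p$. Then $c_{p+1}(g;\cdot)$ has $p$ zeros to the left of $J_p$. Rolle's theorem gives points $\theta_{p+1}>\dots>\theta_{2p}$ to the left of $J_p$ with $c_k(g;\theta_k)=0$. We have $c_{2p+1}(g;\cdot)=1$, and downward induction with (A.6) shows that $c_k(g;s)>0$ for $s>\theta_k$. Thus $c_{p+1}(g;\cdot)>0$ on $J_p$; for $p=0$ this is immediate. Hence $b=(-1)^p\lambda_pA_p(g)$ is nonzero and has sign $(-1)^p$.

Now let $y(u)=m(t+hu)$ and $g(u)=y[0,u]$. Apply (A.8) to $g-b^{-1}\Lambda(g)u^{2p+1}$, and then use (A.1). For some $s$,
$$\frac{\Lambda(g)}{b}=c_{2p+1}(g;s)=E\,y[0,V_0,\dots,V_{2p+1}].$$
The right side is an average of values of the continuous function $h^{2p+2}m^{(2p+2)}/(2p+2)!$ on $I$, so it is itself such a value. This proves (9) with $B_n=|b|/(2p+2)!$.

Finally, (A.2) gives
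$$|e_s(u^{2p+2})|\le\binom{2p+2}{p+1}\max_{i:k_i>0}|U_i|^{2p+2}.$$
Since $w$ is a probability density, the upper bound on $B_n$ follows. ∎

### A.5. Proof of Theorem 4

Put $N=nhf(t)$ and $\eta_n=N^{-1}\sum_i\delta_{U_i}$. Multiplying all $k_i$ by a constant does not change $w$, so we take $\tau=e^{-u^2/2}\eta_n$. Then $W_i(s)=N^{-1}F_s(U_i)$, where
$$F_s(u)=e^{su-u^2/2}G_s(u),\qquad G_s(u)=\sum_{k=0}^p\frac{\pi_k(u,s)\pi_k(0,s)}{\gamma_k(s)}.$$
Below, $C$ and $\delta$ are positive constants that do not depend on $n$ or $s$.

**Step 1: two properties of the design.**

(i) The measures $(1+u^2)^{-1}\eta_n$ converge weakly in probability to $(1+u^2)^{-1}du$. Indeed, the integral of a bounded continuous function has the right limiting mean by dominated convergence, and its variance is $O(1/N)$.

(ii) With probability tending to one, the following holds for all $1\le r\le(1-t)/h$: each of the $2p+1$ equal subintervals of $(r/2,r]$ has $\eta_n$-mass at least $\delta$. The analogous statement holds on the negative half-line.

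To prove (ii), let $q=\{1+1/(4p+2)\}^{1/2}$. Each such subinterval contains an interval $(q^j/2,q^{j+1}/2]$ with $j\ge0$. The number of $U_i$ in that interval is binomial with mean at least $Nq^j/C$. By Chebyshev's inequality, it falls below half its mean with probability at most $4C/(Nq^j)$. These probabilities sum to $O(1/N)$.

Property (ii) implies (D$_p$). By passing to subsequences, we may assume that (i) holds almost surely and that (ii) holds for all large $n$. The rest of the argument is deterministic.

**Step 2: bounds for large $|s|$.** Put
$$\|F\|_n^2=\int(1+u^2)^{2p+3}F^2\,d\eta_n.$$
By (i) and the Cauchy–Schwarz inequality,
$$\int|u|^k|F|\,d\eta_n\le C\|F\|_n,\qquad 0\le k\le2p+2.\tag{A.9}$$

For $s\ge1$, let $r=\min\{s,(1-t)/h\}$ and $\Psi=sr-r^2/2$. For large $n$ we have $r\ge1$, and so $\Psi\ge s/2$. Moreover,
$$su-u^2/2\le\Psi-(u-r)^2/2\ \text{ on the support of }\eta_n,\qquad su-u^2/2\ge\Psi/2\ \text{ on }[r/2,r].$$

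Let $Q\in\mathcal P_p$. In each of the $p+1$ odd-numbered subintervals in (ii), choose the design point at which $|Q|$ is smallest. These points lie in $[r/2,r]$ and are at least $r/(4p+2)$ apart. By Lagrange interpolation at them, both $Q(0)^2$ and the squared coefficient of $u^p$ in $Q$ are at most $Ce^{-\Psi/2}\int Q^2\,d\tau_s$.

Apply this to $Q=\pi_p$ and to $Q=G_s$, for which $\int G_s^2\,d\tau_s=G_s(0)$. We obtain
$$1/\gamma_p(s)\le Ce^{-\Psi/2},\qquad G_s(0)\le Ce^{-\Psi/2}.$$
Consequently,
$$\|F_s\|_n^2\le G_s(0)\max_i\big\{(1+U_i^2)^{2p+3}e^{sU_i-U_i^2/2}\big\}\le C(1+s^2)^{2p+3}e^{\Psi/2}.$$
The case $s\le-1$ is symmetric. Hence, for $|s|\ge1$,
$$\frac{1+\|F_s\|_n}{\gamma_p(s)}\le C(1+s^2)^{p+2}e^{-|s|/8}.\tag{A.10}$$

**Step 3: passage to the limit.** By (i), each moment of $\tau_s$ converges, locally uniformly in $s$, to the corresponding moment of $e^{su-u^2/2}du$. The monic orthogonal polynomials of this measure are the shifted Hermite polynomials $\mathrm{He}_k(u-s)$, with squared norms $k!/\varphi(s)$. Thus, locally uniformly in $s$,
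$$1/\gamma_p(s)\to\varphi(s)/p!,\qquad\pi_p(0,s)\to\mathrm{He}_p(-s),\qquad\|F_s-F_s^*\|_n\to0,$$
where
$$F_s^*(u)=\varphi(u-s)\sum_{k=0}^p\frac{\mathrm{He}_k(u-s)\,\mathrm{He}_k(-s)}{k!}.$$
In particular, the $p$ points that separate the $J_j$ converge to the $p$ simple zeros of $\mathrm{He}_p$. By (i), $\|F_s^*\|_n$ is bounded by a fixed polynomial in $|s|$. So (A.10) and dominated convergence give
$$\int\Big|\frac1{\gamma_p(s)}-\frac{\varphi(s)}{p!}\Big|\,ds\to0,\qquad
\int\Big\|\frac{F_s}{\gamma_p(s)}-\frac{\varphi(s)F_s^*}{p!}\Big\|_n\,ds\to0.\tag{A.11}$$

Since $\varphi\,\mathrm{He}_k=(-1)^k\varphi^{(k)}$, we have $\int F_s^*\varphi(s)\,ds=K_p^*$. The Fourier transform of $K_p^*$ is
$$e^{-\omega^2}\sum_{k=0}^p\frac{\omega^{2k}}{k!}=1-\frac{\omega^{2p+2}}{(p+1)!}+O(\omega^{2p+4}).$$
Therefore $\int K_p^*=1$, the moments of orders $1,\dots,2p+1$ vanish, and
$$\int u^{2p+2}K_p^*(u)\,du=(-1)^p\frac{(2p+2)!}{(p+1)!}.\tag{A.12}$$

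The $\lambda_j$ solve the square linear system $\int w=1$ and $\int e_s(u^k)w(s)\,ds=0$, $p+2\le k\le2p+1$. By (A.9) and (A.11), its coefficients converge to those of the same system for $\tau=e^{-u^2/2}du$. The moment identities above show that $\lambda_0=\dots=\lambda_p=p!$ solves the limiting system.

This solution is unique. Indeed, (A.6) and (A.7) remain valid for the limiting measure when $g$ is a polynomial, because then $\psi(s)=\mathrm{He}_p(-s)\varphi(s)/p!$ and each $c_k(g;\cdot)$ is a polynomial. So Step 4 of A.4 applies without change. The limiting matrix is therefore invertible, and $\lambda_j\to p!$ for every $j$.

By (A.11), $\int|w-\varphi|\to0$, and $H_n=\int F_sw(s)\,ds$ satisfies $\|H_n-K_p^*\|_n\to0$. Hence
$$N\operatorname{var}\{\hat m_w(t)\}=\int H_n(u)^2\sigma^2(t+hu)\,\eta_n(du)\to\sigma^2(t)\int(K_p^*)^2.$$
By Theorem 3(b) and Taylor's formula,
$$\operatorname{bias}\{\hat m_w(t)\}=h^{2p+2}\int H_n(u)\,u^{2p+2}R_h(u)\,\eta_n(du),$$
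where $R_h$ is uniformly bounded and converges locally uniformly to $m^{(2p+2)}(t)/(2p+2)!$. The bias formula now follows from (i), (A.9) and (A.12). ∎

### A.6. Proof of Theorem 5

**(a)** Let the $U_i$ be $\pm\epsilon$ and $\pm2\epsilon$, with $0<\epsilon<1/2$. Then (D) holds. By (A.2), $|e_s(u^2)|\le4\epsilon^2$. For fixed $|s|<1$, the four kernel weights have a common positive limit as $\epsilon\to0$, so $e_s(u^2)/\epsilon^2\to5/2$. By dominated convergence, $\kappa=\int e_s(u^2)L(s)\,ds$ is positive for small $\epsilon$. It does not depend on $h$.

**(b)** The monic polynomial whose zeros are the $2p+2$ design points vanishes on the design but not at $t$.

**(c)** Take $t=0$ and $h=1$. For $0\le j\le p$, let $d_j(g)$ be the divided difference of $g$ at $j$ copies of $-1$ and $p+1-j$ copies of $1$. Then $d_0(g)=g^{(p)}(1)/p!$. For $j\ge1$, $d_j(g)$ is a linear combination of $g(1),\dots,g^{(p-j)}(1)$ and $g(-1),\dots,g^{(j-1)}(-1)$, and the coefficient of $g^{(j-1)}(-1)$ is nonzero.

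By Hermite interpolation, the values $g(1),\dots,g^{(p)}(1)$ and $g(-1),\dots,g^{(p-1)}(-1)$ can be prescribed freely for $g\in\mathcal P_{2p}$. Solving successively for $j=0,\dots,p$, we obtain a $g\in\mathcal P_{2p}$ with $d_j(g)=(-1)^{p+j}$ for all $j$.

Now place $p$ distinct design points near $-1$ and $n-p$ near $1$. Divided differences of $g$ are continuous in the nodes. So, if the two clusters are tight enough, $g[V_0,\dots,V_p]$ has sign $(-1)^{p+j}$ whenever exactly $j$ of the nodes are negative. For $m(u)=ug(u)$, every term in the expectation (A.2) is then positive, whatever the weights of the fit. ∎

## References

Carlini, E., Ferretti, R., Russo, G., 2005. A weighted essentially nonoscillatory, large time-step scheme for Hamilton–Jacobi equations. SIAM J. Sci. Comput. 27, 1071–1091.

Cheng, M.-Y., Huang, T., Liu, P., Peng, H., 2018. Bias reduction for nonparametric and semiparametric regression models. Statist. Sinica 28, 2749–2770.

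Choi, E., Hall, P., 1998. On bias reduction in local linear smoothing. Biometrika 85, 333–345.

Choi, E., Hall, P., Rousson, V., 2000. Data sharpening methods for bias reduction in nonparametric regression. Ann. Statist. 28, 1339–1355.

Deville, J.-C., Särndal, C.-E., 1992. Calibration estimators in survey sampling. J. Amer. Statist. Assoc. 87, 376–382.

Fan, J., Gijbels, I., 1996. Local Polynomial Modelling and Its Applications. Chapman & Hall, London.

Hall, P., Presnell, B., 1999. Intentionally biased bootstrap methods. J. Roy. Statist. Soc. Ser. B 61, 143–158.

Hall, P., Wolff, R.C.L., Yao, Q., 1999. Methods for estimating a conditional distribution function. J. Amer. Statist. Assoc. 94, 154–163.

He, H., Huang, L.-S., 2009. Double-smoothing for bias reduction in local linear regression. J. Statist. Plann. Inference 139, 1056–1072.

Huang, L.-S., Chan, K.-S., 2014. Local polynomial and penalized trigonometric series regression. Statist. Sinica 24, 1215–1238.

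Huang, L.-S., Chen, J., 2008. Analysis of variance, coefficient of determination and F-test for local polynomial regression. Ann. Statist. 36, 2085–2109.

Karlin, S., Studden, W.J., 1966. Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York.

Liu, Y.-Y., Shu, C.-W., Zhang, M.-P., 2009. On the positivity of linear weights in WENO approximations. Acta Math. Appl. Sin. Engl. Ser. 25, 503–538.

Ma, W., 2018. Bias Assessment and Reduction in Kernel Smoothing. Ph.D. thesis, University of Western Ontario.

Moser, J., 1975. Finitely many mass points on the line under the influence of an exponential potential: an integrable system. In: Dynamical Systems, Theory and Applications. Lecture Notes in Physics 38. Springer, Berlin, pp. 467–497.

Seifert, B., Gasser, T., 1996. Finite-sample variance of local polynomials: analysis and solutions. J. Amer. Statist. Assoc. 91, 267–275.

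Szegő, G., 1975. Orthogonal Polynomials, fourth ed. American Mathematical Society, Providence.

Wu, C.F.J., 1986. Jackknife, bootstrap and other resampling methods in regression analysis. Ann. Statist. 14, 1261–1295.
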